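# A Sharp Speed Limit for Self-training Linear Classifiers with Monotone Pseudo-labels on High-dimensional Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a few iterations of self-training can achieve when the loss, pseudo-labels, regularization and batch sizes are all chosen optimally. We study ridge-regularized convex losses on fresh batches from a spherical binary Gaussian mixture in the proportional limit. A training rule is *monotone* if raising the teacher's score never lowers the pull on the student's score. We treat balanced classes with no bias and any confidence threshold, and arbitrary class proportions with a fitted bias and no separate threshold.

In both settings, while the iterates remain positively correlated with the signal, a monotone iteration divides the tangent of the angle to the Bayes direction by at most an explicit constant $\Lambda$, however large the batch. Reaching angle $\varepsilon$ takes $\log(1/\varepsilon)/\log\Lambda+O(1)$ iterations. Above an explicit batch size we find the optimal iteration exactly: it averages the data with a clipped soft label.

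For balanced classes without bias, discarding the *most* confident points breaks this limit. Among rules that never oppose the teacher's predicted label, the number of iterations needed is of order $\log(1/\varepsilon)$, $\log\log(1/\varepsilon)$ or $1$, according as the signal-to-noise ratio is below, at or above one.

**Keywords:** Self-training, Pseudo-labels, Lower bounds, Isotonic projection, Gaussian mixtures

## 1. Introduction

In self-training (ST), a teacher model labels unlabeled data, a student is fitted to those labels, and the student becomes the next teacher. The user chooses the loss, the hardness of the pseudo-labels, the regularization, and often a confidence threshold for pseudo-label selection (PLS). Since every iteration is a full training run, it matters how much these choices can gain per iteration.

Takahashi (2022) analyzed this procedure for linear classifiers on Gaussian mixtures by the replica method and identified two mechanisms. With many iterations, ST accumulates small and nearly noiseless updates. With few iterations, it makes large updates and benefits from PLS and nearly hard labels. The second finding comes from numerically tuning a few hyperparameters of the logistic loss. It leaves open whether another loss, a higher threshold or more unlabeled data could make the large updates much more effective.

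We answer this question for all monotone rules, a class containing the losses and pseudo-labelers used in that work. The results concern the proportional limit and iterates positively correlated with the signal. They hold in two settings:

- **Setting I:** balanced classes, no bias, and any PLS threshold.
- **Setting II:** any class proportions, a fitted bias, and no separate threshold.

Write $r$ for the distance from the origin to a cluster center, in units of the noise standard deviation. Our contributions are the following.

- **A speed limit independent of the batch size** (Theorem 5). Let $\theta$ and $\theta'$ be the angles of teacher and student to the Bayes direction. Every monotone rule satisfies $\tan\theta'\ge\Lambda^{-1}\tan\theta$, and the constant is sharp. For balanced classes,
$$\Lambda=1+r\,e^{r^2/2}\int_0^r e^{-t^2/2}\,dt .$$
In Setting I, raising the PLS threshold strictly lowers the largest gain available over all losses and batch sizes.

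- **The optimal large update** (Theorem 3). At every batch size we bound the student's accuracy by a one-dimensional variational formula. The bound is tight above an explicit batch size.
  - The optimal pseudo-label there is an isotonic projection. In Setting I it moves from the posterior mean to the hard label as the batch grows.
  - In Setting I, with $\alpha$ samples per dimension in each batch, this gives the optimal trajectory for the first $\log\alpha/(2\log\Lambda)+O(1)$ iterations (Corollary 6).

- **A selection rule that exceeds the limit** (Theorem 7, Setting I). Among rules that never oppose the teacher's predicted label, one iteration can come arbitrarily close to the Bayes classifier exactly when the teacher's error is at most $\Phi(-1)\approx15.9\%$. This is achieved by keeping only the *least* confident points.

Section 2 defines the problem, and Section 3 describes one iteration in the proportional limit. Section 4 optimizes over training rules and states the speed limit. Section 5 treats general selection rules, and Section 6 concludes. The proofs are in the appendices.

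### 1.1 Related works

The closest rigorous work is Oymak and Gulcu (2020). They compute the angle recursion for one rule, the averaging estimator with thresholded hard labels, and observe that the threshold helps most when data are scarce. Chaudhuri et al. (2009) analyze the related 2-means iteration, and Daskalakis et al. (2017) analyze EM. Frei et al. (2022) give upper bounds on the number of iterations of gradient-based ST. These results concern specified algorithms. We know of no earlier lower bound on the number of ST iterations that is uniform over losses and pseudo-labelers.

Javanmard et al. (2025) derive the optimal aggregator for retraining by approximate message passing. Their update subtracts a multiple of the previous weight vector, the Onsager term. Our bound measures how much of that term monotone pseudo-labeling must leave in place. Takanami et al. (2025) tune self-distillation on noisy mixtures by the replica method. Wu et al. (2026) and Lecoiu et al. (2026) study ST and self-distillation in regression. Kolossov et al. (2023) study data selection when the selected points receive their true labels.

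Three of our tools come from earlier work. Proposition 1 is an application of the convex Gaussian min-max theorem (Thrampoulidis et al., 2015), in the manner of Mignacco et al. (2020) and Chandrasekher et al. (2023). Bounding all convex losses at once through their asymptotic equations follows Bean et al. (2013) and Taheri et al. (2020). Monotone projections determine optimal convex losses in Feng et al. (2024), where the constraint expresses convexity in the fitted variable. Here the constraint concerns the teacher's variable, and the new step is an inequality for losses depending on both variables (Lemma 9).

### 1.2 Notations

| Notation | Description |
|---|---|
| $\phi,\ \Phi$ | standard Gaussian density and distribution function |
| $\lvert\cdot\rvert$ | absolute value or Euclidean norm |
| $\lVert V\rVert$ | $(\mathbb E V^2)^{1/2}$ for a random variable $V$ |
| $\mathbf 1(\cdot),\ x^+$ | indicator function and $\max(x,0)$ |
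| $\theta,\ \theta'$ | limiting angles of teacher and student to the signal |
| $O(1)$ | bounded in terms of $r$, $\rho$ and the initial classifier |

## 2. Problem setup

The data are independent copies of
$$\boldsymbol x=y\,r\boldsymbol\mu+\boldsymbol z\in\mathbb R^N,\qquad |\boldsymbol\mu|=1,\quad \boldsymbol z\sim\mathcal N(0,I_N), \tag{1}$$
where $r>0$, and $y\in\{\pm1\}$ is independent of $\boldsymbol z$ with $\mathbb P(y=1)=\rho\in(0,1)$. After rescaling, this is the model of Takahashi (2022) with noise variance $\Delta=r^{-2}$.

Iteration $t$ uses a fresh batch of $n_t$ unlabeled points, with $n_t/N\to\alpha_t\in(0,\infty)$. We always take $N\to\infty$ first, with the number of iterations fixed. The procedure is as follows.

- *Step 0: Initialization.* Start from a classifier $(\boldsymbol w,B)$ independent of the batches. Its norm, bias and angle to $\boldsymbol\mu$ converge in probability to constants. The limiting norm is positive, and the limiting angle is $\theta_0\in(0,\pi/2)$.
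- *Step 1: Scoring.* Compute the teacher's logits $h_i=\boldsymbol w\cdot\boldsymbol x_i+B$.
- *Step 2: Fitting.* Choose the student $(\boldsymbol w',B')$ to minimize
$$\frac1n\sum_{i=1}^n\mathbf 1\big(|h_i|\ge\Gamma|\boldsymbol w|\big)\,\ell\big(h_i,\ \boldsymbol w'\cdot\boldsymbol x_i+B'\big)+\frac\lambda2|\boldsymbol w'|^2. \tag{2}$$
Make it the new teacher and return to Step 1.

A *rule* is a triple $(\ell,\Gamma,\lambda)$ with $\Gamma\ge0$ and $\lambda>0$. It is deterministic and independent of $N$. It may change at every iteration and may be tuned with knowledge of $r$, $\rho$ and all limiting quantities.

In **Setting I**, $\rho=1/2$, all biases are zero, and $\Gamma$ is arbitrary. In **Setting II**, $\rho$ is arbitrary, $B'$ is fitted, and $\Gamma=0$.

The function $\ell$ includes the pseudo-labeler. We write $\ell(h,b)=-\int_0^b\psi(h,b')\,db'$, so that $\psi$ is the force pulling the student's logit $b$ upward.

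**Assumption 1.** The function $\psi(h,\cdot)$ is continuous and nonincreasing, and $|\psi(h,b)|\le C(1+|h|+|b|)$. Outside finitely many lines $h=\text{const}$, $\psi$ is jointly continuous. In Setting II, we also require that:

- $\psi(h,\cdot)$ is strictly decreasing for $h$ in a set of positive measure;
- $b\mapsto\mathbb E\,\psi(h,b)$ takes both signs, where $h$ is the limiting teacher logit.

The last two requirements ensure that the fitted bias is determined. All rules below satisfy Assumption 1.

**Definition.** A rule is *monotone* if $\psi$ is nondecreasing in $h$. In Setting I, a rule is *faithful* if $h\,\psi(h,b)\ge0$ for all $h,b$.

The table gives examples, with $\sigma$ the sigmoid function.

| Loss and pseudo-label | $\psi(h,b)$ | Class |
|---|---|---|
| squared loss, soft label | $h-b$ | monotone |
| cross-entropy, temperature $1/\gamma$ | $\sigma(\gamma h)-\sigma(b)$ | monotone |
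| cross-entropy, hard label, weight $\omega(\lvert h\rvert)\ge0$ | $\omega(\lvert h\rvert)\operatorname{sgn}(h)\,\sigma(-b\operatorname{sgn}h)$ | faithful, and monotone if $\omega$ is nondecreasing |

The last row shows that hard-label PLS can be absorbed into a monotone loss, so Setting II covers it.

### 2.1 Generalization error

A classifier at angle $\theta$ to $\boldsymbol\mu$ has error
$$\rho\,\Phi\big(-r\cos\theta-B/|\boldsymbol w|\big)+(1-\rho)\,\Phi\big(-r\cos\theta+B/|\boldsymbol w|\big).$$
With the best bias, its excess over the Bayes error is of order $\theta^2$ as $\theta\to0$. We therefore measure progress by the angle.

A run is *informative* if $\boldsymbol w\cdot\boldsymbol\mu$ has a positive limit at every iteration. **All lower bounds below concern informative runs.** For a class of rules, let $T^*(\varepsilon)$ be the least $T$ for which some informative run, with any batch sizes, reaches $\tan\theta_T\le\varepsilon$.

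## 3. Sharp asymptotics of one iteration

Fix a teacher with limiting angle $\theta\in(0,\pi/2)$. Put
$$m=r\cos\theta,\qquad \bar\mu=(\cos\theta,\sin\theta,0),\qquad X=y\,r\bar\mu+Z,\quad Z\sim\mathcal N(0,I_3).$$
The variable $a=X_1=my+Z_1$ is the teacher's standardized score. Its density, the posterior mean of the label, and the negative logarithmic derivative of the density are
$$p(a)=\rho\,\phi(a-m)+(1-\rho)\,\phi(a+m),$$
$$\eta(a)=\mathbb E[y\mid a]=\tanh\Big(ma+\tfrac12\log\tfrac{\rho}{1-\rho}\Big),\qquad s(a)=-\frac{p'(a)}{p(a)}=a-m\eta(a).$$
Note that $\eta'=m(1-\eta^2)$. We write $\bar\eta=\eta-\mathbb Ey$.

The limiting teacher logit is an increasing affine function of $a$. We therefore write $\ell(a,b)$ and $\psi(a,b)$ for the limiting loss and force. In both settings the selected region is $\mathcal S=\{|a|\ge\Gamma\}$. Consider the convex problem
$$\min_{w\in\mathbb R^3,\ B',\ V}\ \mathbb E\big[\mathbf 1_{\mathcal S}\,\ell(a,\ w\cdot X+B'+V)\big]+\frac\lambda2|w|^2\quad\text{subject to}\quad\|V\|\le\frac{w_3}{\sqrt\alpha}. \tag{3}$$
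Here $V$ ranges over square-integrable functions of $(y,Z)$, and $B'=0$ in Setting I.

**Proposition 1.** *Problem (3) has a minimizer, and its component $w$ is unique. The student's norm converges in probability to $|w|$. If $w\ne0$, then $B'$ is unique, the student's bias converges to $B'$, and its angle converges to the angle $\theta'$ between $w$ and $\bar\mu$.*

*In that case put $\Psi=\mathbf 1_{\mathcal S}\,\psi(a,w\cdot X+B'+V)$ and $A=\mathbb E[\Psi y]$. Then $\Psi\neq0$, and there are $Q\ge0$ and $R\in\mathbb R$ with*
$$(\lambda+Q)\,w=rA\,\bar\mu+R\,e_1+\frac{\|\Psi\|}{\sqrt\alpha}\,e_3. \tag{4}$$
*In particular,*
$$\cot\theta'=\frac{rA+R\cos\theta}{\sqrt{R^2\sin^2\theta+\|\Psi\|^2/\alpha}}. \tag{5}$$

See Appendix A for the proof. The three terms in (4) are new signal, a copy of the teacher, and sampling noise. They correspond to the terms with $\hat m$, $\hat R$ and $\hat\chi$ in the effective process predicted by Takahashi (2022). More data removes the third term. It does not remove the second, which carries the teacher's error.

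Our constructions use the averaging estimator $\boldsymbol w'\propto\sum_i g(a_i)\boldsymbol x_i$, where $a_i$ is the standardized score of $\boldsymbol x_i$.

**Lemma 2.** *Let $g$ be nonconstant in $L^2(p)$, with finitely many discontinuities and at most linear growth. In Setting I, the rule $\psi(a,b)=g(a)$, $\Gamma=0$, gives (5) with*
$$A=\mathbb E[g\eta],\qquad R=\mathbb E[gs],\qquad\|\Psi\|=\|g\|.$$
*In Setting II, if $\mathbb Eg=0$, the rules $\psi(a,b)=g(a)-\delta b$ with $\lambda=1$ approach the same value as $\delta\downarrow0$.*

## 4. Analysis of the optimal rule

We first optimize at a fixed batch size and then remove the restriction on the batch.

### 4.1 Fixed batch size

For monotone rules, let $\mathcal C\subset L^2(p)$ be the cone of nondecreasing functions. For faithful rules, let $\mathcal C$ be the cone of functions with $a\,g(a)\ge0$. For $\kappa\ge0$, let $g_\kappa$ be the $L^2(p)$ projection onto $\mathcal C$ of
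$$f_\kappa=\bar\eta-\kappa s.$$
Define
$$U_\alpha(\theta)=\min_{\kappa\ge0}\left\{\frac{(\cos\theta+r\kappa)^2}{\sin^2\theta}+\alpha r^2\|g_\kappa\|^2\right\}. \tag{6}$$

**Theorem 3.** *Consider monotone rules in Setting I or II, or faithful rules in Setting I.*

*(a) Every rule in the class with an informative student satisfies $\cot^2\theta'\le U_\alpha(\theta)$.*

*(b) Suppose that*
$$\alpha r^2\sin^2\theta\ \mathbb E[1-\eta^2]\ge1, \tag{7}$$
*and let $\kappa_*$ minimize (6). Averaging with $g_{\kappa_*}$, as in Lemma 2, attains the bound in Setting I and approaches it in Setting II.*

*(c) The function $U_\alpha$ is nonincreasing in $\theta$. Consequently, if $\theta_0^*=\theta_0$ and $\cot\theta_t^*=U_{\alpha_t}(\theta_{t-1}^*)^{1/2}$, every informative run satisfies $\theta_t\ge\theta_t^*$ for all $t$.*

See Appendix C for the proof. Condition (7) says that the batch is large compared with the teacher's precision. Under this condition, no curved loss and no PLS threshold improves on averaging with the right pseudo-label.

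To describe that label, define
$$k(c)=\frac{\operatorname{Cov}\big(y,\mathbf 1(a>c)\big)}{p(c)},\qquad K(m)=\max_{c\in\mathbb R}k(c). \tag{8}$$

**Proposition 4.** *For the monotone cone, $g_0=\bar\eta$, and $g_\kappa=0$ for $\kappa\ge K(m)$. For $0<\kappa<K(m)$, there are $c_-<c_+$ such that*
$$g_\kappa(a)=f_\kappa\big(\min\{\max\{a,c_-\},c_+\}\big),$$
*with $f_\kappa(c_+)=\mathbb E[f_\kappa\mid a>c_+]$ and $f_\kappa(c_-)=\mathbb E[f_\kappa\mid a<c_-]$.*

*In Setting I, $c_-=-c_+$. At $\kappa=\kappa_*$ and fixed $\theta$, we then have $c_+\to0$ as $\alpha\to\infty$.*

See Appendix B for the proof. In Setting I the optimal label is thus $(1+\kappa_*m)\tanh(ma)-\kappa_*a$, held constant outside an interval. At equality in (7), $\kappa_*=0$ and this is the soft label $\tanh(ma)$ used by EM. As the batch grows, it tends after normalization to the hard label used by 2-means.

### 4.2 Unlimited batch size: the speed limit

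**Theorem 5.** *In Setting I or II, every monotone rule with an informative student satisfies, for every $\alpha$,*
$$\frac{\cot\theta'}{\cot\theta}\ \le\ 1+\frac{r^2K(m)}m\ \le\ \Lambda:=1+rK(r). \tag{9}$$
*The middle expression is the supremum over monotone rules and batch sizes.*

*In Setting I, the supremum over monotone rules with a prescribed threshold $\Gamma$ is $1+r^2k(\Gamma)/m$, where*
$$k(\Gamma)=\int_0^m e^{(m^2-t^2)/2}\,\frac{\cosh(\Gamma t)}{\cosh(\Gamma m)}\,dt. \tag{10}$$
*This function decreases strictly from $K(m)$ to $0$ as $\Gamma$ increases from $0$ to $\infty$.*

See Appendix D for the proof. For balanced classes, $\Lambda\approx2.41$ at $\Delta=1$ and $\Lambda\approx4.32$ at $\Delta=0.75^2$.

The mechanism is the inequality $A\le K(m)R$, valid whenever $A>0$. A monotone rule cannot acquire signal without also copying the teacher's error in a fixed proportion. PLS makes the retained labels more accurate, but (10) shows that it worsens the best possible proportion. This is consistent with the benefit of PLS reported by Takahashi (2022), where the loss is fixed and the regularization and batch size are bounded.

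**Corollary 6.** *For monotone rules the following hold.*

*(a) In Settings I and II, $T^*(\varepsilon)=\dfrac{\log(1/\varepsilon)}{\log\Lambda}+O(1)$ as $\varepsilon\to0$.*

*(b) In Setting I with $\alpha_t=\alpha$, let $t_\alpha$ be the first $t$ at which $\theta_t^*$ violates (7). For every $T\le t_\alpha$, the smallest angle of an informative run after $T$ iterations is exactly $\theta_T^*$. Moreover,*
$$t_\alpha=\frac{\log\alpha}{2\log\Lambda}+O(1)\qquad(\alpha\to\infty).$$

Part (b) gives an explicit range of iteration counts on which large updates are provably optimal. At its end, $\tan^2\theta^*_{t_\alpha}=O(1/\alpha)$, which is the order achieved with true labels on one batch.

## 5. Selection rules that exceed the limit

Theorem 5 suggests reversing PLS. Consider averaging with
$$g(a)=\operatorname{sgn}(a)\,\mathbf 1(|a|<c). \tag{11}$$
This rule keeps the teacher's hard labels and discards the most confident points. It is faithful but not monotone. With unlimited data, rules of this form are optimal among all faithful rules.

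**Theorem 7.** *Consider faithful rules in Setting I.*

*(a) If $m<1$, every rule with an informative student satisfies*
$$\frac{\cot\theta'}{\cot\theta}\le1+\frac{r^2}{1-m^2}. \tag{12}$$
*Rule (11) approaches equality when $\alpha\to\infty$ and then $c\to0$.*

*(b) If $m\ge1$, rule (11) makes $\theta'$ arbitrarily small for suitable $c$ and $\alpha$. If $m>1$, there is $c>0$ with $p(c)=p(0)$, and this choice gives $\cot^2\theta'=C\alpha$ for a constant $C=C(r,m)>0$.*

*(c) As $\varepsilon\to0$,*
$$T^*(\varepsilon)=\begin{cases}\dfrac{\log(1/\varepsilon)}{-\log(1-r^2)}+O(1),&r<1,\\[3mm] \log_3\log(1/\varepsilon)+O(1),&r=1,\\[1mm] O(1),&r>1.\end{cases}$$

See Appendix E for the proof. The teacher's error is $\Phi(-m)$, so the transition occurs at error $\Phi(-1)$. This is the point at which the distribution of the teacher's scores becomes bimodal. For $m>1$, the copy of the teacher created by the jump of (11) at $0$ can be cancelled by the jumps at $\pm c$.

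**Remark.** Some restriction on the rule is necessary for any speed limit. Take $g=f_\kappa$ with $\kappa=\mathbb E[\bar\eta s]/\mathbb E[s^2]$ in Lemma 2. Then $R=0$ and $A=\|f_\kappa\|^2>0$, giving the value $\cot^2\theta'=\alpha r^2\|f_\kappa\|^2$ from any informative teacher. This builds the Onsager correction into the label, at the price of reversing the teacher's most confident predictions.

## 6. Summary and conclusion

In Settings I and II, we determined how many iterations an informative run of monotone ST needs when unlabeled data are unlimited. We also found the optimal single iteration under condition (7). In this regime, progress is limited by the amount of the teacher's error that the student must copy. In Setting I, selecting confident points tightens that limit, while selecting unconfident points can remove it.

When (7) fails, the bound of Theorem 3 remains valid, but we do not claim that it is attained. Our results do not cover soft-label PLS or a frozen bias under class imbalance, nor the reuse of data across iterations.

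## Appendix A. Proofs of Proposition 1 and Lemma 2

### A.1 The limit problem

**Existence.** The tangent inequality at $b=0$ bounds the loss term in (3) below by $-C(1+|w|)$ in Setting I. In Setting II, use tangents at two values of $b$ where $\mathbb E\psi(a,b)$ has opposite signs. They give the lower bound $c|B'|-C(1+|w|)$ with $c>0$.

The objective is therefore continuous, convex and coercive on a closed convex subset of a Hilbert space. A minimizer exists, and the ridge term makes $w$ unique.

**Optimality conditions.** For every feasible $(\tilde w,\tilde B,\tilde V)$,
$$\lambda w\cdot(\tilde w-w)\ \ge\ \mathbb E\big[\Psi\,\big((\tilde w-w)\cdot X+\tilde B-B'+\tilde V-V\big)\big].$$
If $\Psi=0$, taking $\tilde w=0$ and $\tilde V=0$ gives $w=0$.

Suppose $\Psi\ne0$. Varying $V$ gives $V=\chi\Psi$ with $\chi=w_3/(\sqrt\alpha\|\Psi\|)$. Varying $w_3$ together with $\tilde V=\tilde w_3\Psi/(\sqrt\alpha\|\Psi\|)$ gives
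$$(\tilde w_3-w_3)\big(\lambda w_3-\mathbb E[\Psi X_3]-\|\Psi\|/\sqrt\alpha\big)\ge0\qquad\text{for all }\tilde w_3\ge0.$$
If $w_3=0$, then $V=0$ and $\Psi$ is independent of $X_3$, which contradicts this inequality. Hence $w_3>0$ and $\chi>0$. Varying the other coordinates, we obtain
$$\lambda w=\mathbb E[\Psi X]+\frac{\|\Psi\|}{\sqrt\alpha}e_3,\qquad\text{and}\quad\mathbb E\Psi=0\ \text{ in Setting II}. \tag{13}$$

Along the segment between two minimizers, the loss is almost surely affine. The two therefore share $\Psi$ and, when $w\ne0$, share $V$. The strict convexity in Assumption 1 then makes $B'$ unique.

**The effective force.** Let $\hat\psi(a,b)$ be the unique root $t$ of $t=\psi(a,b+\chi t)$. The function $t\mapsto t-\psi(a,b+\chi t)$ is continuous and strictly increasing. Comparing roots gives the following properties.

- $\hat\psi$ has the sign of $\psi$, and $|\hat\psi|\le|\psi|$.
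- $\hat\psi$ is nonincreasing in $b$, and $b+\chi\hat\psi$ is nondecreasing in $b$. Thus $\hat\psi$ is $\chi^{-1}$-Lipschitz in $b$.
- If $\psi$ is nondecreasing in $a$, so is $\hat\psi$.

Since $V=\chi\Psi$, we have $\Psi=\mathbf 1_{\mathcal S}\,\hat\psi(a,w\cdot X+B')$. Put
$$Q=-\mathbb E[\mathbf 1_{\mathcal S}\,\partial_b\hat\psi]\ge0,\qquad R=(\lambda+Q)w_1-mA. \tag{14}$$
Gaussian integration by parts in $Z_2$ and $Z_3$ turns (13) into
$$(\lambda+Q)w_2=rA\sin\theta,\qquad(\lambda+Q)w_3=\|\Psi\|/\sqrt\alpha. \tag{15}$$
Equations (14) and (15) give (4), and (5) follows.

### A.2 Convergence

We use the convex Gaussian min-max theorem (Thrampoulidis et al., 2015) in the following form. Let $G\in\mathbb R^{n\times d}$, $\xi\in\mathbb R^n$ and $\zeta\in\mathbb R^d$ have independent standard Gaussian entries. Let $\Upsilon(\omega,u)$ be continuous and convex-concave on a product of compact convex sets. Over those sets, put
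$$P=\min_\omega\max_u\{u^\top G\omega+\Upsilon\},\qquad\tilde P=\min_\omega\max_u\{|\omega|\,\xi\cdot u+|u|\,\zeta\cdot\omega+\Upsilon\}.$$
Then $\mathbb P(|P-v|>\delta)\le2\,\mathbb P(|\tilde P-v|\ge\delta)$ for all $v\in\mathbb R$ and $\delta>0$.

**Reduction.** By conditioning and passing to subsequences, assume that the teacher is deterministic with convergent parameters. Rotate it onto the first axis, with $\boldsymbol\mu$ in the span of the first two axes. Write the student as $(w_1,w_2,\omega)$. The last $N-2$ data coordinates form a standard Gaussian matrix $G$, independent of the first two.

Let $c_i=w_1x_{i1}+w_2x_{i2}+B'$. Let $L(b)$ be the loss term of (2), viewed as a function of the student's logits $b\in\mathbb R^n$. Define the convex function
$$F_N(w_1,w_2,B',\tau)=\min_{|\omega|\le\tau}L(c+G\omega).$$

Fix its arguments. There are constants $C_1,C_2$ such that, with probability tending to one:

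- the ball $\mathcal K=\{|b|\le C_1\sqrt n\}$ contains $c+G\omega$ whenever $|\omega|\le\tau$;
- $\mathcal K$ contains $c+w_3\xi+v$ whenever $0\le w_3\le\tau$ and $|v|\le w_3|\zeta|$;
- $L$ is $(C_2/\sqrt n)$-Lipschitz on $\mathcal K$.

Apply the theorem conditionally on the first two coordinates, with $|\omega|\le\tau$, $|u|\le C_2/\sqrt n$, and
$$\Upsilon(u)=\min_{b\in\mathcal K}\{L(b)+u\cdot(c-b)\}.$$
Exchanging $\max_u$ and $\min_b$ and using the Lipschitz bound shows that $P=F_N$ on the above event.

In $\tilde P$, the best $\omega$ of norm $w_3$ is $-w_3\zeta/|\zeta|$, for every $u$. The same exchange gives
$$\tilde P=\min_{0\le w_3\le\tau}\ \min_{b\in\mathcal K}\Big\{L(b)+\frac{C_2}{\sqrt n}\big(|c+w_3\xi-b|-w_3|\zeta|\big)^+\Big\}=\min_{0\le w_3\le\tau}\ \min_{|v|\le w_3|\zeta|}L(c+w_3\xi+v).$$

**The inner minimum.** For fixed $(w,B')$, let $V$ minimize the loss term in (3). Denote the minimum by $F(w,B')$ and the corresponding force by $\Psi$. Optimality gives $\mathbb E[\Psi V]=w_3\|\Psi\|/\sqrt\alpha$.

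Set $v_i^*=V(y_i,z_{i1},z_{i2},\xi_i)$, and let $\Psi_i$ be the finite-$N$ force at $c_i+w_3\xi_i+v_i^*$. Assumption 1 and dominated convergence allow us to replace the teacher's parameters by their limits in the empirical averages below. The law of large numbers then gives $L(c+w_3\xi+v^*)\to F(w,B')$.

Since $|\zeta|/\sqrt n\to\alpha^{-1/2}$, rescaling $v^*$ by $1-o(1)$ makes it feasible. This gives the upper bound. For the lower bound, convexity shows that every feasible $v$ satisfies
$$L(c+w_3\xi+v)\ge L(c+w_3\xi+v^*)+\frac1n\sum_i\Psi_iv_i^*-\frac{w_3|\zeta|}n\Big(\sum_i\Psi_i^2\Big)^{1/2}.$$
The last two terms cancel in the limit.

**Conclusion.** With high probability, all these minima are Lipschitz in their scalar parameters on compact sets, with constants independent of $N$. Thus $F_N$ converges to $\min_{0\le w_3\le\tau}F$ locally uniformly in probability.

Add $\frac\lambda2(w_1^2+w_2^2+\tau^2)$ to both functions. The finite-$N$ minimizers are those of (2), with $\tau=|\omega|$. The limiting minimizers are those of (3), with $\tau=w_3$, and they form a nonempty compact set. By convexity, the former converge to that set. This proves Proposition 1. ∎

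### A.3 Averaging rules

In Setting I, $\Psi=g(a)$ and $Q=0$. Equations (13) and (14) give $R=\mathbb E[ga]-m\,\mathbb E[g\eta]=\mathbb E[gs]$.

In Setting II, $\Psi=g-\delta(b+V)$ with $b=w\cdot X+B'$. We have $\Psi\neq0$, since otherwise $w=0$, $V=0$ and $g$ would be constant. Now $\mathbb E\Psi=\mathbb Eg=\mathbb EV=0$, so $\mathbb Eb=0$. Consequently $\|\Psi-g\|\le C\delta|w|$, with $C$ independent of $\delta$.

Equation (13) gives $|w|\le C\|\Psi\|$. Hence $w$ stays bounded and $\Psi\to g$ in $L^2$ as $\delta\to0$. By (13) again,
$$w\to r\,\mathbb E[g\eta]\,\bar\mu+\mathbb E[gs]\,e_1+\|g\|e_3/\sqrt\alpha.$$
This proves Lemma 2. ∎

## Appendix B. Proof of Proposition 4

### B.1 The function $k$

We have $\operatorname{Cov}(y,\mathbf 1(a>c))=2\rho(1-\rho)\int_{-m}^m\phi(c-t)\,dt$. With $u=cm$, it follows that
$$\frac{k(c)}m=\frac{2\rho(1-\rho)\int_{-1}^1e^{u\tau+m^2(1-\tau^2)/2}\,d\tau}{\rho e^u+(1-\rho)e^{-u}}.$$
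This is positive and tends to $0$ as $|u|\to\infty$, so the maximum in (8) exists. Comparing at fixed $u$ shows that $K(m)/m$ is nondecreasing in $m$ and that
$$e^{-(r^2-m^2)/2}\,\frac{K(r)}r\le\frac{K(m)}m\le\frac{K(r)}r. \tag{16}$$

For $\rho=1/2$, the formula reduces to (10). For $0\le t<m$, the ratio $\cosh(\Gamma t)/\cosh(\Gamma m)$ decreases strictly to $0$ in $\Gamma\ge0$. Thus $k$ is even, decreases strictly on $[0,\infty)$, and satisfies $k(0)=K(m)$.

### B.2 The projection

Write $f=f_\kappa$ and $K=K(m)$. For a nondecreasing candidate $g$ with $\mathbb Eg=0$, put
$$j(c)=\int_c^\infty(\bar\eta-g)\,p,\qquad J(c)=\kappa p(c)-j(c)=\int_c^\infty(g-f)\,p.$$
For bounded nondecreasing $\varphi$, integration by parts gives $\mathbb E[(f-g)\varphi]=-\int J\,d\varphi$. Such $\varphi$ are dense in the monotone cone. Therefore $g$ is the projection of $f$ provided that $J\ge0$ and $\int J\,dg=0$.

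This criterion gives $g_0=\bar\eta$. It also gives $g_\kappa=0$ for $\kappa\ge K$, because then $J=(\kappa-k)p\ge0$.

Let $0<\kappa<K$. The function $W(c)=\int_c^\infty fp=(k(c)-\kappa)p(c)$ has a positive maximum at some $c_0$. There $f(c_0)=0$, and $f$ cannot be strictly decreasing on either side of $c_0$. Also,
$$f'=(1+\kappa m)\,m\,(1-\eta^2)-\kappa.$$
Hence $f$ increases strictly on a bounded interval $(a_-,a_+)$ containing $c_0$ and decreases strictly outside it. Moreover $f(\pm\infty)=\mp\infty$.

The function $c\mapsto\int_c^\infty(f-f(c))p$ is positive at $c_0$ and negative at $a_+$. Let $c_+$ be a zero between them. Likewise, $c\mapsto\int_{-\infty}^c(f-f(c))p$ is positive at $a_-$ and negative at $c_0$. Let $c_-$ be a zero between them.

Let $g$ be $f$ with its argument clipped to $[c_-,c_+]$. It is nondecreasing, and $\mathbb Eg=\mathbb Ef=0$. The function $J$ vanishes on $[c_-,c_+]$ and at $\pm\infty$. On each outer half-line, $J'=(f-g)p$ is first positive and then negative. Thus $J\ge0$ and $\int J\,dg=0$, so $g=g_\kappa$.

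In Setting I, uniqueness of the projection makes $g$ odd, so $c_-=-c_+$. Testing against the unit-norm function $\operatorname{sgn}(a)\in\mathcal C$ gives
$$\|g_\kappa\|\ge\mathbb E[f_\kappa\operatorname{sgn}(a)]=2p(0)(K-\kappa). \tag{17}$$
Taking $\kappa=K$ in (6) shows that $U_\alpha(\theta)$ is bounded in $\alpha$ and that $\kappa_*\le K$. Hence $\|g_{\kappa_*}\|\to0$ as $\alpha\to\infty$, and (17) gives $\kappa_*\to K$. Since $g\ge0$ on $[0,\infty)$, we have $\kappa_*=j(c_+)/p(c_+)\le k(c_+)$. This forces $c_+\to0$. ∎

### B.3 A property of the residual

**Lemma 8.** *Take $g=g_\kappa$ for the monotone cone, with any $\kappa\ge0$. Then $0\le j\le\kappa p$. If $\rho=1/2$, then $j/p$ is even and nonincreasing on $[0,\infty)$.*

*Proof.* For $\kappa=0$ we have $j=0$, and for $\kappa\ge K$ we have $j=kp$. So let $0<\kappa<K$.

The upper bound is $J\ge0$. On $[c_-,c_+]$, we have $j=\kappa p>0$. On each outer half-line, $g$ is constant and $\bar\eta$ is increasing. There $j'=(g-\bar\eta)p$ can change sign only from positive to negative. Since $j$ is nonnegative at both ends of each half-line, $j\ge0$.

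Let $\rho=1/2$ and $0<t<\kappa$. On $(c_+,\infty)$,
$$(j-tp)'=\big(g(c_+)-f_t\big)\,p.$$
The function $f_t=(1+tm)\tanh(ma)-ta$ is strictly concave there and tends to $-\infty$. Hence $j-tp$ increases, then decreases, and finally increases to its limit $0$. The first phase may be absent.

Since $j-tp$ is positive on $[0,c_+]$, the set $\{a\ge0:j/p>t\}$ is an interval starting at $0$. This holds for every $t\in(0,\kappa)$, so $j/p$ is nonincreasing. It is even because $\eta-g$ is odd. ∎

## Appendix C. Proof of Theorem 3

### C.1 Signal requires a copy of the teacher

**Lemma 9.** *Under the hypotheses of Theorem 3, suppose that $A>0$. Then, for every $\kappa\ge0$,*
$$A\le\kappa R+\|g_\kappa\|\,\|\Psi\|. \tag{18}$$
*For monotone rules, $R>0$ and $A\le K(m)R$. For monotone rules in Setting I, $A\le k(\Gamma)R$.*

*Proof.* **Step 1: Conditioning on the teacher's score.** By (15), $w_2>0$. Let
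$$H(a,t)=\mathbb E_\xi\,\hat\psi\Big(a,\ t+\sqrt{w_2^2+w_3^2}\;\xi\Big),\qquad\xi\sim\mathcal N(0,1).$$
Since $\hat\psi$ is Lipschitz in its second argument, $\partial_tH$ and $\partial_t^2H$ are uniformly bounded. Put $t_\pm(a)=w_1a+B'\pm w_2r\sin\theta$ and
$$\psi_\pm(a)=H(a,t_\pm(a)),\qquad q_\pm(a)=-\partial_tH(a,t_\pm(a))\ge0.$$
These are the conditional means of $\hat\psi$ and $-\partial_b\hat\psi$ given $a$ and $y=\pm1$. Define
$$\bar\psi=\tfrac{1+\eta}2\psi_++\tfrac{1-\eta}2\psi_-,\qquad q=\tfrac{1+\eta}2q_++\tfrac{1-\eta}2q_-,\qquad d=\tfrac{1-\eta^2}2(\psi_+-\psi_-).$$
The function $d$ is the conditional covariance of $\hat\psi$ and $y$ given $a$. Since $w_2>0$ and $H$ is nonincreasing in $t$, we have $d\le0$.

Write $\mathbb E_{\mathcal S}[\,\cdot\,]=\mathbb E[\mathbf 1_{\mathcal S}\,\cdot\,]$. The definitions and (13) give
$$A=\mathbb E_{\mathcal S}[\bar\psi\eta+d],\qquad\lambda w_1=\mathbb E_{\mathcal S}[\bar\psi a],\qquad Q=\mathbb E_{\mathcal S}[q].$$
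Either $\mathbb Ey=0$ or $\mathbb E\Psi=0$, according to the setting. Therefore
$$A\le\mathbb E_{\mathcal S}[\bar\psi\bar\eta]. \tag{19}$$
Put $e=w_1^+q-md\ge0$. Using $s=a-m\eta$, we find
$$\tilde R:=\mathbb E_{\mathcal S}[\bar\psi s+e]=\lambda w_1+Qw_1^+-mA. \tag{20}$$
By (14), $\tilde R=R$ whenever $w_1\ge0$.

**Step 2: Faithful rules.** Here $\mathbf 1_{\mathcal S}\bar\psi\in\mathcal C$, so $\lambda w_1=\mathbb E_{\mathcal S}[\bar\psi a]\ge0$. Equations (19) and (20), followed by the projection inequality, give
$$A-\kappa R\le\mathbb E_{\mathcal S}[\bar\psi f_\kappa]\le\mathbb E_{\mathcal S}[\bar\psi g_\kappa]=\mathbb E[\Psi g_\kappa]\le\|\Psi\|\,\|g_\kappa\|.$$

**Step 3: A derivative bound for monotone rules.** The function $\bar\psi$ need not be monotone, but its decrease is controlled. Since $H$ is nondecreasing in $a$, for $\delta>0$ we have
$$\psi_\pm(a+\delta)-\psi_\pm(a)\ \ge\ H(a,t_\pm+w_1\delta)-H(a,t_\pm)\ \ge\ -w_1q_\pm(a)\,\delta-C\delta^2.$$
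Thus $\psi_\pm'\ge-w_1q_\pm$ in the sense of distributions. Since $\eta'=m(1-\eta^2)$, the product rule yields
$$\bar\psi'\ge-w_1q+md\ge-e. \tag{21}$$
In particular, $\bar\psi$ has locally bounded variation. It also has at most linear growth.

**Step 4: Integration by parts.** Let $g=g_\kappa$, and let $j$ be as in Lemma 8. Put $\kappa'=\kappa$ if $\Gamma=0$, and $\kappa'=j(\Gamma)/p(\Gamma)\le\kappa$ if $\Gamma>0$. The second case occurs only in Setting I.

By Lemma 8, the function $D=\kappa'p-j$ satisfies $0\le D\le\kappa'p$ on $\mathcal S$ and vanishes on its boundary. It has Gaussian decay, and $D'=(\bar\eta-g-\kappa's)p$. Hence (21) gives
$$\mathbb E_{\mathcal S}\big[\bar\psi(\bar\eta-g-\kappa's)\big]=-\int_{\mathcal S}D\,d\bar\psi\ \le\ \int_{\mathcal S}D\,e\,da\ \le\ \kappa'\,\mathbb E_{\mathcal S}[e].$$
Combining this with (19) and (20), we obtain
$$A\le\kappa'\tilde R+\mathbb E[\Psi g_\kappa]. \tag{22}$$

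First take $\kappa=K(m)$, so that $g_\kappa=0$. Then $\kappa'=k(\Gamma)$ in Setting I, and $\kappa'=K(m)$ in Setting II. Since $A>0$, inequality (22) forces $\tilde R>0$. By (20) this forces $w_1>0$, so $R=\tilde R>0$.

This proves the last two assertions of the lemma. For general $\kappa$, inequality (22) gives (18), because $\kappa'\le\kappa$ and $R>0$. ∎

### C.2 The upper bound

If $A\le0$, equation (5) gives $\cot\theta'\le\cot\theta$, while $U_\alpha(\theta)\ge\cot^2\theta$. If $A>0$, Lemma 9 and the Cauchy–Schwarz inequality give, for each $\kappa\ge0$,
$$rA+R\cos\theta\le(\cos\theta+r\kappa)R+r\|g_\kappa\|\|\Psi\|\le\sqrt{\frac{(\cos\theta+r\kappa)^2}{\sin^2\theta}+\alpha r^2\|g_\kappa\|^2}\ \sqrt{R^2\sin^2\theta+\frac{\|\Psi\|^2}\alpha}.$$
An informative student has $\cot\theta'>0$, so part (a) follows from (5).

### C.3 Attainment

The squared norm of the projection onto a closed convex cone is convex and differentiable. Its gradient is twice the projection. The objective in (6) is therefore convex in $\kappa$, with derivative
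$$\frac{2r(\cos\theta+r\kappa)}{\sin^2\theta}-2\alpha r^2\,\mathbb E[g_\kappa s].$$
For both cones, $g_0=\bar\eta$ and $\mathbb E[g_0s]=\mathbb E\eta'=m\,\mathbb E[1-\eta^2]$. The derivative at $0$ is thus nonpositive exactly when (7) holds. In that case it vanishes at $\kappa_*$.

Put $g=g_{\kappa_*}$ and $R=\mathbb E[gs]$. Then
$$\cos\theta+r\kappa_*=\alpha rR\sin^2\theta,$$
and in particular $g\neq0$. For the monotone cone, Appendix B shows that $g$ is centered, bounded and Lipschitz. For the faithful cone, $g(a)=\operatorname{sgn}(a)f_{\kappa_*}(|a|)^+$ has the same properties. Lemma 2 therefore applies and gives rules in the required class.

The projection identity $\mathbb E[gf_{\kappa_*}]=\|g\|^2$ gives $A=\|g\|^2+\kappa_*R$. Hence
$$rA+R\cos\theta=\alpha r\big(R^2\sin^2\theta+\|g\|^2/\alpha\big).$$
Substituting in (5) yields $\cot^2\theta'=\alpha^2r^2R^2\sin^2\theta+\alpha r^2\|g\|^2=U_\alpha(\theta)$. This proves (b).

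### C.4 Monotonicity in the teacher's angle

Let $0<\theta_2<\theta_1<\pi/2$, and use the indices $1,2$ for the corresponding objects. Put $t=m_1/m_2<1$. Couple the scores by $a_1=ta_2+\sqrt{1-t^2}\,\xi$, with $\xi$ an independent standard Gaussian.

If $g_\kappa^{(1)}\neq0$, set
$$\varphi_1=g^{(1)}_\kappa/\|g^{(1)}_\kappa\|,\qquad\varphi_2(a)=\mathbb E_\xi\,\varphi_1\big(ta+\sqrt{1-t^2}\,\xi\big).$$
Gaussian smoothing preserves monotonicity, and it preserves the sign condition for odd functions. Thus $\varphi_2\in\mathcal C$, and Jensen's inequality gives $\|\varphi_2\|\le1$. The two functions have the same covariance with $y$, and
$$\mathbb E[\varphi_2s_2]=\mathbb E\varphi_2'=t\,\mathbb E\varphi_1'=t\,\mathbb E[\varphi_1s_1].$$
It follows that
$$\|g^{(2)}_{\kappa/t}\|\ge\mathbb E\big[\varphi_2f^{(2)}_{\kappa/t}\big]=\mathbb E\big[\varphi_1f^{(1)}_\kappa\big]=\|g^{(1)}_\kappa\|.$$
The same comparison of norms is trivial if $g_\kappa^{(1)}=0$.

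Both terms of (6) at $(\theta_2,\kappa/t)$ are therefore at least those at $(\theta_1,\kappa)$. Minimizing gives $U_\alpha(\theta_2)\ge U_\alpha(\theta_1)$. Induction with part (a) completes the proof of (c). ∎

## Appendix D. Proofs of Theorem 5 and Corollary 6

### D.1 The speed limit

If $A\le0$, then $\cot\theta'\le\cot\theta$. If $A>0$, Lemma 9 gives $R>0$, and (5) yields
$$\frac{\cot\theta'}{\cot\theta}\le1+\frac{r^2}m\cdot\frac AR. \tag{23}$$
The upper bounds follow from Lemma 9 and (16).

For a fixed averaging rule with $R>0$, inequality (23) becomes an equality as $\alpha\to\infty$. It remains to choose $g$ in Lemma 2.

- In Setting I, take $g=\operatorname{sgn}(a)\mathbf 1(|a|\ge\Gamma)$. This is the rule $\psi=\operatorname{sgn}(h)$ with threshold $\Gamma$. It has $A=2k(\Gamma)p(\Gamma)$ and $R=2p(\Gamma)$.
- In Setting II, take $g=\mathbf 1(a>c)-\mathbb P(a>c)$, where $c$ maximizes $k$. It has $A=K(m)p(c)$ and $R=p(c)$.

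Together with Appendix B.1, this proves Theorem 5. ∎

### D.2 The number of iterations

We record the argument in a form that also applies in Appendix E. Suppose that the supremum of $\cot\theta'/\cot\theta$ is $1+\gamma(\theta)$, where
$$\gamma_0e^{-C\sin^2\theta}\le\gamma(\theta)\le\gamma_0,\qquad\gamma_0>0. \tag{24}$$
Every informative run then has $\cot\theta_T\le(1+\gamma_0)^T\cot\theta_0$.

Conversely, choose iteration $t+1$ to have ratio at least $1+(1-2^{-t-1})\gamma(\theta_t)$. Then $\cot\theta_t$ grows at least geometrically, so $\sum_t\sin^2\theta_t<\infty$. The ratio is also at least
$$(1+\gamma_0)(1-2^{-t-1})\,e^{-C\sin^2\theta_t}.$$
Multiplying gives $\cot\theta_T\ge c\,(1+\gamma_0)^T$ with $c>0$. Hence
$$T^*(\varepsilon)=\frac{\log(1/\varepsilon)}{\log(1+\gamma_0)}+O(1).$$
For monotone rules, (16) gives (24) with $\gamma_0=rK(r)$. This proves Corollary 6(a).

### D.3 The duration of the large-update regime

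The optimality statement in Corollary 6(b) follows from Theorem 3(b) and (c). It remains to estimate $t_\alpha$.

Put $x_t=\tan^2\theta_t^*$ and $m_t=r\cos\theta_t^*$. The sequence $x_t$ is nonincreasing. On $0\le\theta\le\theta_0$, the quantity $\mathbb E[1-\eta^2]$ lies between a positive constant and $1$. Thus (7) holds when $\alpha x_t$ exceeds a suitable constant, and fails when $\alpha r^2x_t<1$.

**Lower bound.** Taking $\kappa=K(m_t)$ in (6) gives $x_t\ge\Lambda^{-2t}x_0$. Hence $t_\alpha\ge\log\alpha/(2\log\Lambda)-O(1)$.

**Upper bound.** Apply Theorem 3(a) to $g=\operatorname{sgn}(a)$. This rule has $\|g\|=1$ and $A\ge2\Phi(m_0)-1>0$. Equation (5) gives
$$x_{t+1}\le\Lambda_t^{-2}x_t+C/\alpha,\qquad\Lambda_t=1+r^2K(m_t)/m_t.$$
By Appendix B.1, $\Lambda_t\ge\Lambda_0>1$ and $\Lambda_t\ge\Lambda e^{-r^2x_t/2}$.

Let $t_1=\lceil\log\alpha/(2\log\Lambda)\rceil$. The first bound on $\Lambda_t$ gives $x_t\le\Lambda_0^{-2t}x_0+C'/\alpha$, so $\sum_{t<t_1}x_t=O(1)$. The second then gives
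$$x_{t_1}\le x_0\prod_{t<t_1}\Lambda_t^{-2}+C'/\alpha=O(1/\alpha).$$

Finally, put $\kappa_0=K(m_0)/2$, and consider (6) at $\theta^*_t$.

- If $\kappa\ge\kappa_0$, the first term is at least $(1+r\kappa_0)^2/x_t$.
- If $\kappa<\kappa_0$, the first term is at least $1/x_t$. By (17), the second is at least $\alpha r^2(2\phi(r)\kappa_0)^2$.

Therefore $1/x_{t+1}\ge1/x_t+c\min(1/x_t,\alpha)$. For $t\ge t_1$, each iteration increases $1/x_t$ by at least $c'\alpha$. After $O(1)$ further iterations, $1/x_t>\alpha r^2$ and (7) fails. ∎

## Appendix E. Proof of Theorem 7

**Upper bound.** In Setting I, $f_\kappa$ is odd and concave on $[0,\infty)$, with $f_\kappa'(0)=m-\kappa(1-m^2)$. If $m<1$, choose $\kappa=m/(1-m^2)$. Then $f_\kappa\le0$ on $[0,\infty)$, so its projection onto the faithful cone is zero. Theorem 3(a) gives (12).

**Construction.** For rule (11), Lemma 2 gives
$$A=2\int_0^c\eta\,p>0,\qquad R=2\int_0^cs\,p=2\big(p(0)-p(c)\big),\qquad\|g\|^2=\mathbb P(|a|<c).$$

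If $m\le1$, then $s(a)=a-m\tanh(ma)>0$ for $a>0$, so $R>0$. Moreover $R/A\to(1-m^2)/m$ as $c\to0$. Since (23) becomes an equality as $\alpha\to\infty$, this proves sharpness in (a) and the case $m=1$ of (b).

If $m>1$, then $s<0$ just to the right of $0$. The density $p$ therefore rises before tending to $0$, and some $c>0$ satisfies $p(c)=p(0)$. For this $c$ we have $R=0$, and (5) gives
$$\cot^2\theta'=\frac{\alpha r^2A^2}{\mathbb P(|a|<c)}.$$
This completes (b).

**Number of iterations.** There are three cases.

- If $r<1$, then $\gamma(\theta)=r^2/(1-r^2+r^2\sin^2\theta)$ satisfies (24) with $1+\gamma_0=1/(1-r^2)$. Appendix D.2 applies.
- If $r=1$, put $u=\cot\theta$ and $u'=\cot\theta'$. By (a), the supremum of $u'$ is $u^3+2u$. Every rule therefore has $1+u'\le(1+u)^3$, and some rule has $u'\ge\max(2u,u^3)$. These two bounds give $T^*(\varepsilon)=\log_3\log(1/\varepsilon)+O(1)$.
- If $r>1$, then while $m<1$ we can multiply $\cot\theta$ by at least $1+r^2$ per iteration. After a number of iterations independent of $\varepsilon$, we have $m\ge1$. One more iteration suffices by (b). ∎
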